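# Global Convergence of Fractional Multi-Agent Reinforcement Learning: A Sharp Coupling Threshold and a One-Call Algorithm Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the Age of Information (AoI) over shared edge servers leads to a Markov game in which each agent's objective is a ratio. Jin, Tang, Pan, Zhang and Wang solve this game through a sequence of ordinary Markov games, indexed by one Dinkelbach coefficient per agent. They prove local linear convergence to a Nash equilibrium (NE) for smooth games whose coupling level $\eta$ is below one. We strengthen this result in three ways. First, when the coupling bound $\eta<1$ holds over the range of the coefficients, the same iteration converges linearly from every initial point. The result needs no differentiability and allows asynchronous and inexact updates. Second, the threshold one is sharp. For $M\ge2$ agents and any $\eta>1$, the best deterministic outer loop that queries these sub-games needs $\Theta(\epsilon^{-(M-1)})$ calls to reach residual $\epsilon$. Third, we bypass this barrier by adding $2M+1$ states. One equilibrium computation in the resulting ordinary Markov game gives an NE of the fractional game under arbitrary coupling.

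## I. Introduction

### A. Background and Motivations

A device that offloads status updates to an edge server cares about the freshness of the results it receives. Its average AoI is the accumulated age divided by the elapsed time. Both quantities depend on its own decisions and, through the server queues, on those of other devices. Scheduling is therefore a game with fractional objectives.

Jin *et al.* [1] proposed Fractional Nash Q-Learning (FNQL) for such games. An inner loop solves an ordinary Markov game in which agent $m$ pays its numerator cost minus $\gamma_m$ times its denominator cost. An outer loop then replaces $\gamma_m$ by the ratio that agent $m$ attained. Their main result [1, Theorem 2] gives linear convergence for smooth, weakly coupled games, provided the initial coefficients are close enough to their equilibrium values.

These values are the unknown equilibrium ages, so such an initialization may be unavailable. Strong coupling is also left as future work in [1]. This leads to the following question.

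**Key Question.** *Starting from an arbitrary point, how many ordinary Markov games must be solved to reach an NE of a fractional Markov game?*

### B. Challenges

*How can convergence be proved without contraction?* Even with one agent, a Dinkelbach step can multiply the error by an arbitrarily large factor. The single-agent iterates are monotone after the first step, but interaction destroys this property.

*Is weak coupling necessary?* A sufficient condition for one update rule says nothing about damped or quasi-Newton rules. A lower bound must cover all of them.

*How can strong coupling be handled?* Each agent must treat its coefficient as fixed, yet the coefficient must equal the ratio that the agent attains. We need to enforce both requirements without searching over coefficients.

### C. Solution Approaches and Contributions

As in [1], we regard the inner loop as an equilibrium solver and study the outer loop. Our contributions are as follows.

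- **Global linear convergence (Theorem 1).** For $\eta<1$, FNQL converges from every initial point. The iteration bound is independent of $M$ and logarithmic in the ratio of the largest to the smallest denominator. The asymptotic contraction factor is at most $\eta$. The local result of [1] is a special case.
- **A sharp threshold (Theorem 2).** For fixed $M$, the optimal number of sub-game calls is $O(\log(1/\epsilon))$ when $\eta\le1$ and $\Theta(\epsilon^{-(M-1)})$ when $\eta>1$.
- **One call under arbitrary coupling (Theorem 3).** We construct an ordinary Markov game with the same agents whose equilibria restrict to exactly the NEs of the fractional game. Approximation errors transfer linearly.

## II. Literature Review

**Fractional Programming and RL:** Dinkelbach's method [3] converges globally for a single ratio, and [2] combined it with Q-learning. Radzik [4] analyzed it through the product of residual and slope, and Dadush *et al.* [5] accelerated it. Aravkin *et al.* [6] treated inexact Newton steps. Our rate proof adapts Radzik's potential. *These works seek the root of one fixed function, whereas each agent here faces a function that changes in every round.*

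**Games with Fractional Objectives:** The closest result is [1, Theorem 2]. Stupia *et al.* [7] studied static power-control games through quasi-variational inequalities, using Dinkelbach's method with the opponents held fixed. Abdelraouf *et al.* [8] recently proved global results for reward-rate congestion games with one common coefficient. Their method optimizes a ratio of potentials, and its output is certified as an NE of the ratio game when all agents attain the common rate. *To our knowledge, no global guarantee was known for the FNQL update with agent-specific coefficients.*

**Fixed-Point Computation:** Nested boxes are a standard tool for asynchronous iterations [9]. Query lower bounds for Brouwer fixed points are due to Hirsch *et al.* [10] and Chen and Deng [11]. Chen *et al.* [12] gave a query-efficient algorithm for max-norm nonexpansive maps. *Theorem 2 transfers these bounds to fractional games*, using the copying idea of imitation games [13].

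**Reductions Between Decision Problems:** Katehakis and Veinott [14] expressed the Gittins index, an optimal ratio, through a restart action. Encoding numbers as mixed strategies and enforcing equations by indifference is standard in equilibrium complexity [15], [16]. *Theorem 3 combines these ideas to handle different denominators under one transition kernel.*

## III. System Model

### A. Game Formulation

The game $G$ has agents $m\in\{1,\dots,M\}$, state space $\mathcal S$, transition kernel $P$, discount factor $\delta\in(0,1)$ and initial distribution $\mu_0$. Agent $m$ has bounded, measurable, nonnegative costs $c_{N,m}$ and $c_{D,m}$. It chooses a stationary policy from a class $\Pi_m$, which may be parametrized. For a profile $\pi$, define

$$N_m(\pi)=(1-\delta)\,\mathbb E_{\pi,\mu_0}\sum_{k\ge0}\delta^k c_{N,m}(s_k,a_k).\tag{1}$$

Define $D_m(\pi)$ likewise from $c_{D,m}$. Agent $m$ minimizes $J_m=N_m/D_m$. This is the ratio used in the outer update of [1], and it equals their discounted AoI when the initial state is fixed. Throughout, we assume

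$$0<D_{\min}\le D_m\le D_{\max},\qquad 0\le J_m\le\bar\gamma,\tag{2}$$

with $\bar\gamma>0$, and we write $\kappa=D_{\max}/D_{\min}$. Vectors carry the max-norm, and derivatives carry the induced operator norms.

**Definition 1 (Approximate NE).** A profile $\pi$ is an $\epsilon$-NE of $G$ if $J_m(\pi)\le J_m(\sigma_m,\pi_{-m})+\epsilon$ for all $m$ and $\sigma_m\in\Pi_m$. An NE is a $0$-NE.

### B. Fractional Sub-Game

For $t\in\mathbb R$, let

$$F_m(\pi,t)=N_m(\pi)-tD_m(\pi)=D_m(\pi)\,(J_m(\pi)-t).\tag{3}$$

The sub-game $G_\gamma$ is the ordinary Markov game in which agent $m$ minimizes $F_m(\pi,\gamma_m)$. Let $\mathcal E(\gamma)$ be the nonempty set of its NEs that the inner loop may return.

Fix a closed box $\Gamma\subseteq[0,\bar\gamma]^M$ that is *invariant*, meaning that $J(\pi)\in\Gamma$ whenever $\gamma\in\Gamma$ and $\pi\in\mathcal E(\gamma)$. The full box $[0,\bar\gamma]^M$ is always invariant and is the main case of interest.

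## IV. Global Convergence of the Fractional Multi-Agent Framework

### A. Asynchronous Outer Loop

**Algorithm 1.** Choose any $\gamma_0\in\Gamma$. In round $i=0,1,\dots$:

1. Run the inner loop on $G_{\gamma_i}$ and obtain estimates $\hat N_{m,i}$ and $\hat D_{m,i}$.
2. Each active agent sets $\gamma_{m,i+1}=\hat N_{m,i}/\hat D_{m,i}$. The others keep their coefficients.

Each agent is active at least once in any $\tau$ consecutive rounds. We require that $\hat D_{m,i}\in[D_{\min},D_{\max}]$ and that the iterates stay in $\Gamma$. The estimates have *error level* $\xi$ if, for each $i$, some $\pi_i\in\mathcal E(\gamma_i)$ satisfies

$$|\hat N_{m,i}-t\hat D_{m,i}-F_m(\pi_i,t)|\le\xi D_{\min}\qquad\text{for all }m\text{ and }t\in[0,\bar\gamma].\tag{4}$$

The outer loop of FNQL is the case $\tau=1$, $\xi=0$.

### B. Coupling Condition

We replace the derivative conditions of [1] by one inequality.

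**Assumption 1 (Coupling Level $\eta$).** For all $m$, all $\gamma,\gamma'\in\Gamma$, and all $\pi\in\mathcal E(\gamma)$, $\pi'\in\mathcal E(\gamma')$,

$$F_m(\pi,\gamma_m)\le F_m(\pi',\gamma_m)+\eta D_{\min}\|\gamma-\gamma'\|.\tag{5}$$

The constant $\eta\ge0$ limits how much an agent can prefer the equilibrium of another sub-game. Without interaction, (5) holds with $\eta=0$. It requires neither derivatives nor a sparse interaction graph.

For comparison, suppose policies have parameters $\theta_m$ in open convex sets and $N_m,D_m$ are $C^2$. Besides the lower bound on $D_m$, Assumptions 1–3 of [1] require, for $k\ne m$,

$$\|(\nabla^2_{\theta_m\theta_m}F_m)^{-1}\|\le\frac1\mu,\quad \|\nabla_{\theta_m}D_m\|\le C_D,\quad \|\partial_{\theta_k}F_m\|\le C_{\rm int},\quad \|\nabla^2_{\theta_m\theta_k}F_m\|\le H_{\rm int}.\tag{6}$$

Here $\nabla_{\theta_m}D_m$ is a vector and $\partial_{\theta_k}F_m$ is a linear functional. Each of the last two derivatives is nonzero for at most $K$ indices $k$. The convergence proof in [1] uses

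$$KH_{\rm int}<\mu,\qquad \eta_0:=\frac{KC_DC_{\rm int}}{D_{\min}(\mu-KH_{\rm int})}<1.\tag{7}$$

The expression printed in their theorem is $\eta_0$ with $\mu=1$.

**Proposition 1.** *Suppose (7) holds.*

*(a) Suppose (6) holds for all $\theta$ and $t\in[0,\bar\gamma]$, and each $F_m(\cdot,\theta_{-m},t)$ attains its minimum. Then Assumption 1 holds on the full box with $\eta=\eta_0$.*

*(b) Suppose, as in [1], that (6) holds only along a $C^1$ branch $\theta(\gamma)$ of sub-game equilibria near a point $\gamma^*=J(\theta(\gamma^*))$. Let $\mathcal E(\gamma)=\{\theta(\gamma)\}$ and $\eta\in(\eta_0,1)$. Then, for all small $r>0$, the box $\{\gamma\in[0,\bar\gamma]^M:\|\gamma-\gamma^*\|\le r\}$ is invariant and satisfies Assumption 1.*

The proof is in Appendix A.

### C. Convergence Analysis of Outer Loop

Taking $\gamma'=\gamma$ in (5) shows that the *residual* $\Phi_m(\gamma)=F_m(\pi,\gamma_m)$ is the same for all $\pi\in\mathcal E(\gamma)$. FNQL stops when $\|\Phi(\gamma)\|$ is small.

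**Lemma 1.** *Under Assumption 1:*

*(a) The map $f(\gamma)=\gamma+\Phi(\gamma)/D_{\max}$ sends $\Gamma$ into itself and is $(1-(1-\eta)/\kappa)$-Lipschitz.*

*(b) Every $\pi\in\mathcal E(\gamma)$ is a $(\|\Phi(\gamma)\|/D_{\min})$-NE of $G$.*

*(c) If $\eta<1$, then $\Phi$ has a unique zero $\gamma^*\in\Gamma$, and every $\pi\in\mathcal E(\gamma)$ is a $2\kappa\|\gamma-\gamma^*\|$-NE of $G$.*

The proof is in Appendix B. Part (a) concerns a damped update and does not extend to the FNQL update. For example, give one agent two actions with $(N,D)=(\kappa,1)$ and $(\kappa,\kappa)$. Then $\eta=0$ and $\gamma^*=1$. At $\gamma_0=0$ the first action is optimal and gives $\gamma_1=\kappa$, so the error grows by the factor $\kappa-1$. Such overshoots nevertheless cannot prevent convergence.

**Theorem 1 (Global Linear Convergence of the Outer Loop).** *Let Assumption 1 hold with $\eta<1$, and set*

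$$L=1+\min\left\{\lceil2\kappa\rceil,\ \left\lceil\frac8{1-\eta}\right\rceil\left\lceil\log_2\frac{4\kappa^2}{1-\eta}\right\rceil\right\}.$$

*For every $\gamma_0\in\Gamma$ and every $i\ge0$, Algorithm 1 satisfies*

$$\|\gamma_i-\gamma^*\|\le\max\left\{\bar\gamma\Big(\frac{1+\eta}2\Big)^{\lfloor i/(\tau L)\rfloor},\ \frac{8\xi}{1-\eta}\right\}.\tag{8}$$

*If $\tau=1$ and $\xi=0$, then also, as $i\to\infty$,*

$$\|\gamma_{i+1}-\gamma^*\|\le(\eta+o(1))\,\|\gamma_i-\gamma^*\|.\tag{9}$$

Appendix C proves this by showing that the diameter of the entire future trajectory contracts.

For fixed $\eta<1$, FNQL thus reaches distance $\epsilon$ in $O(\log(2\kappa)\log(\bar\gamma/\epsilon))$ rounds, with no step size and no knowledge of $\eta$ or $\kappa$. By Proposition 1(a), imposing the bounds of [1] over the whole domain gives global convergence with the same constant (7). By Proposition 1(b), imposing them only locally recovers [1, Theorem 2].

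## V. Strongly Coupled Games

### A. Sharpness of the Threshold

Consider any deterministic outer loop that learns about $G$ only through sub-game calls. In each call it chooses $\gamma$, possibly using all previous answers, and receives some $\pi\in\mathcal E(\gamma)$ together with $N(\pi)$ and $D(\pi)$. It must output a point with $\|\Phi(\gamma)\|\le\epsilon$.

Let $T_{M,\eta}(\epsilon)$ be the smallest worst-case number of calls over games that satisfy Assumption 1 with $\bar\gamma=3$, $\Gamma=[0,3]^M$, $D_{\min}=1$ and $D_{\max}=2$.

**Theorem 2 (Sharp Coupling Threshold).** *For fixed $M\ge2$ and $\eta$, as $\epsilon\to0$,*

$$T_{M,\eta}(\epsilon)=\begin{cases}O(\log(1/\epsilon)),&\eta\le1,\\ \Theta(\epsilon^{-(M-1)}),&\eta>1.\end{cases}$$

*The lower bound holds even for one-state games with action sets $[0,1]^2$ in which every sub-game has a unique NE.*

The proof is in Appendix D. Above the threshold, no deterministic rule for choosing coefficients has a uniform global linear rate. We therefore change the game given to the inner loop.

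### B. Augmented Sub-Game

We now drop Assumption 1. Let $M\ge2$ and read agent indices modulo $M$. Rescale the costs so that $c_{D,m}\le1$ and $\bar\gamma=1$; the bound $D_{\min}$ refers to the rescaled costs.

The augmented game $\hat G$ has the same agents and discount factor $\hat\delta=(1+\delta)/2$. Each agent minimizes an ordinary expected discounted sum of costs. We add states $z_n,w_n$ for $n=1,\dots,M$, and an absorbing state with no costs.

A transition of *weight* $\omega$ has probability $\omega/\hat\delta$. All remaining probability goes to the absorbing state, and all unlisted costs are zero.

| State | Decision | Cost | Transition weights |
|---|---|---|---|
| $s\in\mathcal S$ | joint action $a$ of $G$ | each $m$ pays $(1-\delta)c_{N,m}(s,a)$ | $\delta P(\cdot\mid s,a)$ on $\mathcal S$; $\frac{1-\delta}{2M}c_{D,n}(s,a)$ on each $z_n$ |
| $z_n$ | $n+1$ plays *high* | $n$ pays $-4M$ | $\frac12$ on $w_n$ |
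| $z_n$ | $n+1$ plays *low* | $n$ pays $2M$ | none |
| $w_n$ | $n$ plays *restart* | $n+1$ pays $5$ | $\frac12\mu_0$ on $\mathcal S$ |
| $w_n$ | $n$ plays *stop* | $n+1$ pays $-5$ | none |

The weights in each row sum to at most $\hat\delta$. A stationary profile is a triple $(\pi,p,q)$, where $\pi$ is a profile of $G$, $p_n$ is the probability of *restart* at $w_n$, and $q_n$ is the probability of *high* at $z_n$.

In effect, agent $n+1$ sets agent $n$'s coefficient to $\gamma_n=3q_n-1$. Agent $n$ is indifferent about restarting when its residual vanishes.

**Definition 2.** A triple is an *$\epsilon$-equilibrium* of $\hat G$ if no agent gains more than $\epsilon$ by a stationary deviation, whether play starts from $\mu_0$, from some $z_n$, or from some $w_n$.

**Theorem 3 (One Call Under Arbitrary Coupling).** *Let $G$ be any game satisfying (2), rescaled as above.*

*(a) For every $\epsilon\ge0$, if $(\pi,p,q)$ is an $\epsilon$-equilibrium of $\hat G$, then $\pi$ is a $(32\epsilon/D_{\min})$-NE of $G$.*

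*(b) If $\pi$ is an NE of $G$, then $p_n=\frac12$ and $q_n=(1+J_n(\pi))/3$ extend it to an exact equilibrium of $\hat G$.*

The proof is in Appendix E. The algorithm is to solve $\hat G$ once and discard $p$ and $q$. It needs no initial coefficients, smoothness, coupling bound or equilibrium selection rule. Every finite discounted game has a randomized stationary profile that is an equilibrium from all initial states [17]. Hence, for every finite $G$ with unrestricted stationary policies, one exact call yields an exact NE.

The construction is also model-free. After each step of $G$, continue with probability $\delta/\hat\delta$. Otherwise move to $z_n$ with probability $c_{D,n}/M$, using the observed cost. Only one agent acts at each added state, so a turn-based game remains turn-based.

## VI. Conclusion

The FNQL outer loop converges globally and linearly whenever the coupling level is below one. Above that level, sub-game queries admit no uniform linear rate, but one augmented game suffices.

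All three results count calls to an equilibrium solver. Computing stationary equilibria remains PPAD-hard in general [16], and $\hat G$ need not inherit special structure of $G_\gamma$, such as a potential. The sharpness in Theorem 2 concerns the level $\eta$ in (5), for which the derivative bound $\eta_0$ may be conservative. We leave open the optimal dependence of $L$ on $1-\eta$.

## Appendix A: Proof of Proposition 1

**(a)** The Hessian of $F_m(\cdot,\theta_{-m},t)$ is positive semidefinite at a minimizer and invertible everywhere. By continuity on a connected domain, it is positive definite everywhere. The minimizer $b_m(\theta_{-m},t)$ is therefore unique.

By the implicit function theorem, $b_m$ is $C^1$. Its directional derivatives satisfy

$$\nabla^2_{\theta_m\theta_m}F_m\,\dot b_m=\nabla_{\theta_m}D_m\,\dot t-\sum_{k\ne m}\nabla^2_{\theta_m\theta_k}F_m\,\dot\theta_k.\tag{10}$$

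Let $\theta,\theta'$ be equilibria of $G_\gamma,G_{\gamma'}$. Integrating the resulting bound on $\dot b_m$ along a segment gives

$$\mu\|\theta-\theta'\|\le C_D\|\gamma-\gamma'\|+KH_{\rm int}\|\theta-\theta'\|.$$

Moreover, since $\theta_m$ is a best response,

$$F_m(\theta,\gamma_m)\le F_m(\theta'_m,\theta_{-m},\gamma_m)\le F_m(\theta',\gamma_m)+KC_{\rm int}\|\theta-\theta'\|.$$

These two inequalities give (5) with $\eta=\eta_0$.

**(b)** Differentiating the first-order conditions along the branch gives (10) with $b_m=\theta_m$ and $t=\gamma_m$. Hence $\|\partial_\gamma\theta(\gamma^*)\|\le C_D/(\mu-KH_{\rm int})$.

Put $\psi_m(\gamma,t)=F_m(\theta(\gamma),t)$. The derivative of $F_m$ in $\theta_m$ vanishes at $(\theta(\gamma^*),\gamma_m^*)$, so $\|\partial_\gamma\psi_m(\gamma^*,\gamma^*_m)\|\le\eta_0D_{\min}$. By continuity, $\|\partial_\gamma\psi_m\|\le\eta D_{\min}$ near $(\gamma^*,\gamma_m^*)$.

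The mean value inequality with $t=\gamma_m$ held fixed gives (5). With $t=\gamma_m^*$ it gives

$$|J_m(\theta(\gamma))-\gamma^*_m|\le|\psi_m(\gamma,\gamma^*_m)|/D_{\min}\le\eta\|\gamma-\gamma^*\|,$$

which proves invariance. ∎

## Appendix B: Proof of Lemma 1

**(a)** By (3), $f_m(\gamma)$ is a convex combination of $\gamma_m$ and $J_m(\pi)$, so $f(\gamma)\in\Gamma$. Let $r=\|\gamma-\gamma'\|$. Inequality (5) reads

$$\Phi_m(\gamma)-\Phi_m(\gamma')\le-D_m(\pi')(\gamma_m-\gamma'_m)+\eta D_{\min}r.\tag{11}$$

Thus

$$f_m(\gamma)-f_m(\gamma')\le\Big(1-\frac{D_m(\pi')}{D_{\max}}\Big)r+\frac{\eta r}\kappa\le\Big(1-\frac{1-\eta}\kappa\Big)r.$$

Exchanging $\gamma$ and $\gamma'$ gives the other direction.

**(b)** For any deviation, $F_m(\sigma_m,\pi_{-m},\gamma_m)\ge\Phi_m(\gamma)$. Write $\Phi_m^\pm$ for the positive and negative parts of $\Phi_m(\gamma)$. By (3),

$$J_m(\sigma_m,\pi_{-m})\ge\gamma_m-\Phi_m^-/D_{\min},\qquad J_m(\pi)\le\gamma_m+\Phi_m^+/D_{\min}.$$

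Subtracting proves the claim.

**(c)** Banach's theorem applied to $f$ gives the unique zero. Applying (11) in both directions gives $\|\Phi(\gamma)\|\le2D_{\max}\|\gamma-\gamma^*\|$. Now use (b). ∎

## Appendix C: Proof of Theorem 1

Write $\nu=1-\eta$. We first prove a scalar lemma. Its index set is $I=\{0,1,2,\dots\}\cup\{*\}$, with the convention $*+1=*$. The extra index represents the equilibrium.

**Lemma C.1 (Trapping).** *Let $R>0$, $E=(1-3\nu/4)R$ and $g=\nu R/4$. Suppose that $(t_k)_{k\in I}$ lies in an interval of length $R$ and that $d_k\in[1,\kappa]$. Put $h_k=d_k(t_k-t_{k+1})$, and suppose*

$$d_j(t_k-t_{j+1})\le h_k+E\qquad\text{for all }j,k\in I.\tag{12}$$

*Then $t_*$ and all $t_k$ with $k\ge L$ lie in an interval of length $E+g=(1+\eta)R/2$.*

*Proof.* Let $a=\inf_{j\in I}t_{j+1}$ and $x_k=t_k-a-E$. For $k\ge1$ or $k=*$, we have $t_k\ge a$. In (12), let $t_{j+1}$ approach $a$. Since $1\le d_j\le\kappa$, we obtain $h_k\ge x_k$ for these $k$.

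As $h_*=0$, it follows that $t_*\in[a,a+E]$. For $k\ge1$,

$$x_{k+1}=x_k-h_k/d_k\le(1-1/d_k)\,x_k,$$

and therefore

$$x_{k+1}^+\le(1-1/\kappa)\,x_k^+.\tag{13}$$

It suffices to prove $x_L\le g$, because (13) then keeps all later $t_k$ in $[a,a+E+g]$. We verify this for both candidate values of $L$.

*First value.* We have $x_1\le R-E=3g$. By (13), $x_{1+\lceil2\kappa\rceil}\le3e^{-2}g<g$.

*Second value.* Let $W=\lceil8/\nu\rceil$, $Q=\lceil\log_2(4\kappa^2/\nu)\rceil$ and $L'=1+WQ$. Suppose that $x_{L'}>g$. By (13), $h_k\ge x_k>g$ for $1\le k\le L'$. In particular, $t_1>\dots>t_{L'+1}$. Since $E=(4/\nu-3)g$, we also have $h_k+E\le4h_k/\nu$ in this range.

The sequences $h_k$ and $d_k$ need not be monotone, so we use their envelopes

$$\underline h_k=\min_{1\le l\le k}h_l,\qquad \overline d_k=\max_{k\le l\le L'}d_l.$$

Fix $1\le k\le j\le L'$. Choose $k'\le k$ attaining $\underline h_k$ and $j'\ge j$ attaining $\overline d_j$. Monotonicity of $t$ and (12) give

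$$\overline d_j\,(t_k-t_{j+1})\le d_{j'}(t_{k'}-t_{j'+1})\le4\underline h_k/\nu.$$

For $k\le l\le j$, the step $t_l-t_{l+1}=h_l/d_l$ is at least $\underline h_j/\overline d_k$. Summing these steps yields

$$(j-k+1)\,\underline h_j\overline d_j\le\frac4\nu\,\underline h_k\overline d_k.$$

Thus $\underline h_k\overline d_k$ falls by a factor of at least two every $W$ steps. It starts at no more than $\kappa^2R$, because $h_1\le\kappa R$. Hence $\underline h_{L'}\overline d_{L'}\le2^{-Q}\kappa^2R\le g$. This contradicts $\underline h_{L'}>g$ and $\overline d_{L'}\ge1$. ∎

**Proof of (8).** Let $R_n$ be the diameter of $\{\gamma_i:i\ge n\}\cup\{\gamma^*\}$. This sequence is nonincreasing, and $R_0\le\bar\gamma$. Fix $n$ and put $R=\max\{R_n,8\xi/\nu\}$. We claim that

$$R_{n+\tau L}\le\tfrac{1+\eta}2R.\tag{14}$$

This is trivial if $R=0$. Otherwise, fix an agent $m$ and let $i_0<i_1<\cdots$ be its active rounds from $n$ onward. Choose $\pi^*\in\mathcal E(\gamma^*)$ and set

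$$t_k=\gamma_{m,i_k},\qquad d_k=\frac{\hat D_{m,i_k}}{D_{\min}},\qquad t_*=\gamma^*_m,\qquad d_*=\frac{D_m(\pi^*)}{D_{\min}}.$$

The coefficient does not change between active rounds, so $t_{k+1}=\hat N_{m,i_k}/\hat D_{m,i_k}$. By (4), the function $d_k(t_{k+1}-t)$ is within $\xi$ of $F_m(\pi_{i_k},t)/D_{\min}$ on $[0,\bar\gamma]$. For $k=*$, it equals $F_m(\pi^*,t)/D_{\min}$. Therefore (5) gives, for all $j,k\in I$,

$$d_k(t_{k+1}-t_k)\le d_j(t_{j+1}-t_k)+\eta R_n+2\xi.$$

Since $\eta R_n+2\xi\le(\eta+\nu/4)R=E$, condition (12) holds.

Agent $m$ updates at least $L$ times in rounds $n,\dots,n+\tau L-1$. So every $\gamma_{m,i}$ with $i\ge n+\tau L$ equals some $t_k$ with $k\ge L$. Applying Lemma C.1 to each agent proves (14). Induction and $\|\gamma_i-\gamma^*\|\le R_i$ give (8).

**Proof of (9).** Let $\tau=1$ and $\xi=0$. By (8), $r_i:=\|\gamma_i-\gamma^*\|\to0$. Fix $m$, and write $e_i=\gamma_{m,i}-\gamma_m^*$ and $d_i=D_m(\pi_i)/D_{\min}$. Then (5) becomes

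$$d_i(e_{i+1}-e_i)\le d_j(e_{j+1}-e_i)+\eta\|\gamma_i-\gamma_j\|.\tag{15}$$

Letting $i\to\infty$ gives $0\le d_je_{j+1}+\eta r_j$. Hence $e_{j+1}\ge-\eta r_j$ for every $j$.

Let $\mathcal D$ be the set of cluster points of the bounded sequence $(d_j)$. Letting $j\to\infty$ along subsequences in (15) gives

$$d_ie_{i+1}\le(d_i-d)e_i+\eta r_i\qquad\text{for every }d\in\mathcal D.$$

Thus $e_{i+1}\le(\eta+\operatorname{dist}(d_i,\mathcal D))\,r_i$, and $\operatorname{dist}(d_i,\mathcal D)\to0$. Combining the two bounds and maximizing over $m$ proves (9). ∎

## Appendix D: Proof of Theorem 2

We use two published results. They concern finding $x$ with $\|g(x)-x\|\le\epsilon$ by evaluating an unknown map $g:[0,1]^M\to[0,1]^M$.

- If $g$ is $1$-Lipschitz, a deterministic algorithm needs only $O(M^2\log(1/\epsilon))$ evaluations [12].
- For fixed $M\ge2$ and any sufficiently large fixed $\Lambda$, the deterministic query complexity over $\Lambda$-Lipschitz maps is $\Theta(\epsilon^{-(M-1)})$ [11].

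**Upper bounds.** One sub-game call evaluates the map $f$ of Lemma 1. This map is $\max\{1,\eta\}$-Lipschitz, and $\|\Phi(\gamma)\|=2\|f(\gamma)-\gamma\|$. Rescaling $\Gamma$ to the unit cube gives both upper bounds.

**Lower bound.** Let $\eta>1$ and fix $\Lambda$ as above. Choose $\alpha,\beta\in(0,1]$ with $(1+\beta)(1+\alpha\Lambda)\le\eta$. Given a $\Lambda$-Lipschitz map $g$, define

$$h(x)=(1-\alpha)x+\alpha g(x),\qquad u(t)=t+\beta t^2/2.$$

On $[0,1]$ we have $1\le u'\le1+\beta$, so each $u\circ h_m$ is $\eta$-Lipschitz.

Consider the one-state game in which agent $m$ chooses $(x_m,y_m)\in[0,1]^2$, with indices modulo $M$. Let $x^{[m]}$ be $x$ with its $m$-th entry replaced by $y_{m+1}$. Set

$$c_{N,m}=\tfrac\beta2x_m^2+(y_m-x_{m-1})^2+u\big(h_m(x^{[m]})\big),\qquad c_{D,m}=1+\beta x_m.$$

Then $D_m\in[1,2]$ and $J_m\in[0,3]$.

The last term of $c_{N,m}$ does not depend on agent $m$'s action. In $G_\gamma$, the choice of $x_m$ therefore minimizes the strictly convex function $\beta(x_m^2/2-\gamma_mx_m)$. The unique equilibrium, even among randomized policies, is

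$$x_m=\min\{\gamma_m,1\},\qquad y_m=x_{m-1}.$$

At this equilibrium $x^{[m]}=x$ and the copying cost vanishes. For two such equilibria, optimality of $x_m$ gives

$$F_m(\pi,\gamma_m)-F_m(\pi',\gamma_m)\le u(h_m(x))-u(h_m(x'))\le\eta\|\gamma-\gamma'\|.$$

So Assumption 1 holds. Direct substitution gives

$$\Phi_m(\gamma)=\big[u(h_m(x))-u(x_m)\big]-(\gamma_m-x_m)(1+\beta x_m).$$

If $\gamma_m\le1$, the last term vanishes. If $\gamma_m>1$, then $x_m=1$, so the bracket is nonpositive and the subtracted term is positive. In either case,

$$|\Phi_m(\gamma)|\ge|h_m(x)-x_m|=\alpha\,|g_m(x)-x_m|.$$

Each sub-game call can be answered with one evaluation of $g$. An output with $\|\Phi(\gamma)\|\le\epsilon$ gives an $(\epsilon/\alpha)$-approximate fixed point of $g$. Since $\alpha$ does not depend on $\epsilon$, [11] gives $T_{M,\eta}(\epsilon)=\Omega(\epsilon^{-(M-1)})$. ∎

## Appendix E: Proof of Theorem 3

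### A. Value Identities

Fix any triple $(\pi,p,q)$ and put $\gamma_n=3q_n-1\in[-1,2]$. Let $V_m$ be agent $m$'s value function in $\hat G$, and let $v_m$ be its value from $\mu_0$. The table gives

$$V_m(w_n)=\tfrac12p_nv_m+5(2p_n-1)\mathbf 1_{\{m=n+1\}},\qquad V_m(z_n)=-2M\gamma_n\mathbf 1_{\{m=n\}}+\tfrac12q_nV_m(w_n).\tag{16}$$

Summing costs until the first exit from $\mathcal S$ gives

$$v_m=N_m(\pi)+\frac1{2M}\sum_nD_n(\pi)V_m(z_n).$$

Substituting (16), we obtain

$$(1-\rho)v_m=F_m(\pi,\gamma_m)+b_m,\tag{17}$$

where

$$\rho=\frac1{8M}\sum_nD_n(\pi)p_nq_n\in[0,\tfrac18],\qquad b_m=\frac{5D_{m-1}(\pi)\,q_{m-1}(2p_{m-1}-1)}{4M}.$$

Since $|F_m|\le2$ and $|b_m|\le5/8$, we have $|v_m|\le3$. Define

$$u_n=V_{n+1}(w_n)=\tfrac12p_nv_{n+1}+5(2p_n-1).\tag{18}$$

The bound on $v_{n+1}$ implies

$$p_n\ge\tfrac34\ \Rightarrow\ u_n\ge1,\qquad\qquad p_n\le\tfrac14\ \Rightarrow\ u_n\le-1.\tag{19}$$

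Finally, let $\rho_m\in[0,\frac18]$ be $\rho$ without its term $n=m-1$. Moving that term to the right of (17) gives

$$(1-\rho_m)v_m=F_m(\pi,\gamma_m)+\frac{D_{m-1}(\pi)\,q_{m-1}u_{m-1}}{4M}.\tag{20}$$

### B. Proof of Part (a)

Since $J_m\in[0,1]$, the claim is trivial for $\epsilon>D_{\min}/32$. Assume $\epsilon\le D_{\min}/32\le1/32$.

Suppose an agent changes its action at one added state $x$. Let $A>0$ be its one-step gain, computed with the old continuation values. Its total gain from $x$ equals $A$ times the expected discounted number of visits to $x$ under the new policy. That number is at least one, so $A\le\epsilon$. Applying this to both actions at $w_n$ and at $z_n$ gives

$$p_nv_n\le2\epsilon,\qquad-(1-p_n)v_n\le2\epsilon,\qquad q_nu_n\le2\epsilon,\qquad-(1-q_n)u_n\le2\epsilon.\tag{21}$$

*Step 1: $q_n\le5/6$ for all $n$.* Otherwise $\gamma_n>3/2$, so $F_n(\pi,\gamma_n)<-D_{\min}/2$. By (21), the last term of (20) is at most $\epsilon/4$. Hence $v_n\le-D_{\min}/4$, and (21) gives $1-p_n\le8\epsilon/D_{\min}\le1/4$. Then $u_n\ge1$ by (19), and (21) gives $q_n\le2\epsilon$, a contradiction.

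It follows from (21) that $u_n\ge-12\epsilon>-1$ for all $n$. By (19), $p_n>1/4$, and so $v_n\le8\epsilon$.

*Step 2: $q_n\ge1/6$ for all $n$.* Otherwise $\gamma_n<-1/2$, so $F_n(\pi,\gamma_n)>D_{\min}/2$. By Step 1, the last term of (20) is at least $-3\epsilon/2$. Hence $v_n>D_{\min}/2-3\epsilon/2\ge8\epsilon$, contradicting Step 1.

It follows from (21) that $u_n\le12\epsilon<1$ for all $n$. By (19), $p_n<3/4$, and so $v_n\ge-8\epsilon$.

*Step 3: return to $G$.* We now have $|u_n|\le12\epsilon$ and $|v_n|\le8\epsilon$. By (18), $5|2p_n-1|\le16\epsilon$. With $p,q$ fixed, this gives $|b_m|\le2\epsilon$ for every profile used on $\mathcal S$. In particular, (17) yields $F_m(\pi,\gamma_m)\le10\epsilon$.

Let agent $m$ deviate to $\sigma_m$ on $\mathcal S$ only. Its new value from $\mu_0$ is at least $v_m-\epsilon\ge-9\epsilon$. Applying (17) to the new triple gives $F_m(\sigma_m,\pi_{-m},\gamma_m)\ge-11\epsilon$. By (3),

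$$J_m(\pi)\le\gamma_m+\frac{10\epsilon}{D_{\min}}\le J_m(\sigma_m,\pi_{-m})+\frac{21\epsilon}{D_{\min}}.$$

This proves (a).

### C. Proof of Part (b)

For the stated $p$ and $q$, we have $\gamma_m=J_m(\pi)$ and $b_m=0$. Hence $v_m=0$ by (17).

A deviation by agent $m$ can change only $\pi_m$, $p_m$ and $q_{m-1}$. Since $M\ge2$, it leaves $q_m$ and $p_{m-1}=\frac12$ unchanged. So $\gamma_m$ is unchanged and $b_m$ remains zero.

Because $\pi$ is an NE of $G$, we have $F_m(\sigma_m,\pi_{-m},\gamma_m)\ge0$ for every $\sigma_m$. By (17), the value $v_m'$ after the deviation is nonnegative. By (16), the deviation changes each of $V_m(w_n)$ and $V_m(z_n)$ by a nonnegative multiple of $v'_m$. No deviation is therefore profitable from any start in Definition 2. ∎
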